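\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\sfO}{\mathsf{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rad}{\mathrm{Rad}_n}
\newcommand{\Gap}{\mathrm{GenGap}}
\newcommand{\BEoS}{\Theta^{\CS}_{\mathrm{BEoS}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

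\title{Why Does Sparse Connectivity Improve Generalization?\\
A Short Proof Below the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Singh, Parhi, Cloninger and Wang proved that sparsely connected two-layer ReLU networks below the edge of stability generalize on spherical inputs. For patches of size $m$ in dimension $d$, their rate is $n^{-1/6+O(m/d)}$. Their proof relies on the metric entropy of ReLU variation spaces, on chaining, and on VC theory. We give a short proof that needs none of the three. The new step is to test the Hessian against the network gradient averaged over only those inputs that contain a patch of nearly unit norm. By Cauchy--Schwarz, this multiplies the resulting path-norm bound by the small mass of those inputs, after which the textbook Rademacher bound suffices. The proof gives the rate $n^{-(d-m)/(4d)}$ for every $m<d$. This is strictly faster than the original rate throughout the range of the original theorem.
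\end{abstract}

\section{Introduction}

Gradient descent with step size $\eta$ tends to keep the largest Hessian eigenvalue of the training loss near or below $2/\eta$ \citep{cohen2021}. Parameters that obey this bound are said to lie \emph{below the edge of stability} (BEoS). On spherical inputs, the bound does not stop a fully connected ReLU network from memorizing its labels \citep{liang2026geometry}.

\citet{liang2026sparse} discovered that it does stop a network whose neurons read only $m$ of the $d$ coordinates at a time. Their main result (Theorem~4.2 there) concerns BEoS networks with $J$ receptive fields and outputs bounded by $M$, and $n$ inputs drawn uniformly from $\Sph^{d-1}$. It states that, with high probability,
\begin{equation}\label{eq:source}
\Gap\;\lessapprox_d\;\mathrm{poly}\Big(\frac1\eta,J,M\Big)\,
n^{-\frac{(d-m)(d+3)}{6d^2-2md+6d-6m}}
\qquad\text{if } d>3,\quad 1\le m<\frac{d(d-3)}{d+3},
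\end{equation}
where $\lessapprox_d$ hides logarithms and constants depending on $d$. The purpose of this paper is to prove \eqref{eq:source} with much less machinery.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item We localize the usual stability inequality to an arbitrary subset of the sample (Theorem~\ref{thm:local}). The whole sample gives back the weighted path-norm bound of \citet[Theorem~4.1]{liang2026sparse}. A thin shell gives a much smaller bound on the path norm that matters (Corollary~\ref{cor:path}).
\item From this we deduce a generalization gap of order $n^{-(d-m)/(4d)}$ for all $1\le m<d$ (Theorem~\ref{thm:main}), which implies \eqref{eq:source}. The complete proof is in Appendices~\ref{app:local} and~\ref{app:main}.
\end{enumerate}

\noindent\textbf{Technical novelty.}
The original proof discards a shell of inputs and controls the network on what remains. We use the same shell a second time, as the test vector for the Hessian. Two smaller observations remove other steps. The firing rate of a neuron is bounded below by a multiple of its mean output, so no uniform law for half-spaces is needed. Neurons with very negative thresholds obey the same path-norm bound as the others, so no free linear term is left over. Table~\ref{tab:compare} lists what is replaced.

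\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{@{}p{0.2\linewidth}p{0.42\linewidth}p{0.3\linewidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet{liang2026sparse}} & \textbf{This paper}\\
\midrule
Hessian test & Gradient averaged over the sample & Gradient averaged over the shell\\
Neuron statistics & Three VC-subgraph classes and a maximal inequality & The Rademacher bound \eqref{eq:rad}\\
Uniform convergence & Metric entropy of variation spaces and Gaussian chaining & The same bound \eqref{eq:rad}\\
Shell width & Optimized, then checked for validity, which restricts $m$ & One choice for all $m<d$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Scope of analysis.}
The model and assumptions are those of \citet{liang2026sparse}, and our constants, like theirs, depend on $d$. Their appendix also records a version of \eqref{eq:source} with an explicit power of $1/\eta$, which can be better than Theorem~\ref{thm:main} when $1/(\eta M)$ grows with $n$. Appendix~\ref{app:detailed} recovers that version too. It is not needed for \eqref{eq:source}.

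\section{Related Work}

\noindent\textbf{Minima stability and path norms.}
\citet{mulayoff2021} and \citet{nacson2023} bounded a weighted path norm by applying the tangent-feature matrix to the all-ones vector and using the AM--GM inequality. \citet{qiao2024} and \citet{liang2025shattering} removed the interpolation assumption by estimating the residual part of the Hessian. \citet{liang2026sparse} carried the argument over to patches. Theorem~\ref{thm:local} is this argument with an indicator vector in place of the all-ones vector.

\medskip\noindent\textbf{Generalization below the edge of stability.}
The division of the input space into a controlled interior and a discarded boundary comes from \citet{liang2025shattering} and was developed by \citet{liang2026geometry}. The particular shell we use, and the two population estimates in \eqref{eq:geometry}, are due to \citet{liang2026sparse}; we reprove the estimates. We know of no earlier proof of \eqref{eq:source} other than theirs.

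\medskip\noindent\textbf{Complexity of shallow networks.}
The Rademacher bound for path-norm balls is classical \citep{bartlett2002,neyshabur2015,bach2017}. \citet{wu2023} combined path-norm bounds with a sharpness constraint for networks without biases, where no boundary region arises. The finer entropy estimates of \citet{parhi2023} and \citet{siegel2024} come from approximation theory. The original proof of \eqref{eq:source} takes its exponent from the former.

\section{Preliminaries and Notations}

We write $\phi(z)=\max\{z,0\}$ and $\|\cdot\|$ for the Euclidean norm. The symbols $\lesssim_d$, $\gtrsim_d$ and $\asymp_d$ hide positive constants that depend only on $d$. They hide no logarithms.

\medskip\noindent\textbf{Architecture.}
Let $\CS=\{S_j\}_{j=1}^J$ be subsets of $\{1,\dots,d\}$ of size $m$, with coordinate projections $\pi_j:\Rb^d\to\Rb^m$. For $u\in\Rb^m$ and $t\in\Rb$, define the pooled neuron $h_{u,t}$ and the network $f_\theta$ by
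\[
h_{u,t}(x)=\frac1J\sum_{j=1}^J\phi(u^\T\pi_jx-t),
\qquad
f_\theta=\beta+\sum_{k=1}^K v_k\,h_{w_k,b_k}.
\]
The parameters are $\theta=((w_k,b_k,v_k)_{k\le K},\beta)$, and the width $K$ is finite but arbitrary.

\medskip\noindent\textbf{Data and loss function.}
The sample $\CD=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d.\ from a law $P$ under which $\|x\|\le R$ and $|y|\le D$. We write $P\psi$ and $P_n\psi$ for the population and sample means of a function $\psi$, and $P(E)$ and $P_n(E)$ for the masses of a set $E$ of inputs. Then
\[
\loss(\theta)=\tfrac12P_n(f_\theta-y)^2,\qquad
\Gap(f,\CD)=\big|(P-P_n)(f-y)^2\big|.
\]

\noindent\textbf{``Edge of Stability'' regime.}
Let $\BEoS(\eta,\CD)$ be the set of $\theta$ with $\lambda_{\max}(\nabla^2\loss(\theta))\le2/\eta$. As in \citet{liang2026sparse}, Hessians are taken at parameters with $w_k^\T\pi_jx_i\ne b_k$ for all $i,j,k$.

\medskip\noindent\textbf{Statistical tools.}
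Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and put $\Rad(\CG)=\Eb\sup_{\psi\in\CG}\frac1n\sum_i\xi_i\psi(x_i,y_i)$, the expectation being over signs and sample. We use two textbook facts.
\begin{itemize}
\item \emph{Uniform deviation} \citep[Theorem~3.3, applied to $\CG$ and $B-\CG$]{mohri2018}. If the functions in $\CG$ take values in $[0,B]$, then with probability at least $1-\delta/3$,
\begin{equation}\label{eq:dev}
\sup_{\psi\in\CG}|(P-P_n)\psi|\le2\Rad(\CG)+B\zeta,
\qquad \zeta:=\sqrt{\frac{\log(6/\delta)}{n}}.
\end{equation}
Throughout, $\delta\in(0,1)$, so $\zeta\ge n^{-1/2}$.
\item \emph{Contraction} \citep[Lemma~26.9]{shalev2014}. If $Z\subset\Rb^n$ is bounded and $\psi_1,\dots,\psi_n:\Rb\to\Rb$ are $L$-Lipschitz, then $\Eb\sup_{z\in Z}\sum_i\xi_i\psi_i(z_i)\le L\,\Eb\sup_{z\in Z}\sum_i\xi_iz_i$.
\end{itemize}

\section{Main Results}

We first preview the argument by counting powers, with $\eta$, $J$ and $M$ held fixed. For $\varepsilon\in(0,1)$, define the shell, the path norm of the neurons with threshold at most $1-\varepsilon$, and the least mean output at that threshold:
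\begin{equation}\label{eq:defs}
\begin{gathered}
\sfO=\Big\{x\in\Sph^{d-1}:\max_j\|\pi_jx\|>1-\varepsilon\Big\},\\
V=\sum_{k:\;b_k\le(1-\varepsilon)\|w_k\|}|v_k|\,\|w_k\|,
\qquad
r=\min_{\|u\|=1}P_nh_{u,1-\varepsilon}.
\end{gathered}
\end{equation}
The neurons not counted in $V$ vanish outside $\sfO$, and $\sfO$ has mass about $q=J\varepsilon^{(d-m)/2}$. The Rademacher bound therefore gives a gap of order $q+V/\sqrt n$.

The all-ones test vector yields $V\lesssim\varepsilon^{-d}$. This leads only to the exponent $(d-m)/(6d-2m)$, which falls short of \eqref{eq:source}. Metric entropy makes up the difference in the original proof. However, the least constrained neurons in $V$ are those with threshold $1-\varepsilon$, and they fire only on $\sfO$. Testing on $\sfO$ loses none of their gradient and gives $V\lesssim q\,\varepsilon^{-d}$. The gap becomes $q\,(1+\varepsilon^{-d}n^{-1/2})$, and we take $\varepsilon^d\approx n^{-1/2}$.

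\subsection{From the BEoS condition to a localized path-norm bound}

\begin{theorem}\label{thm:local}
Fix $\CD$ and $\theta$, and let $\Lambda=\lambda_{\max}(\nabla^2\loss(\theta))+(R+1)\sqrt{2\loss(\theta)}$. For every set $E$ of inputs,
\[
\big\|P_n[\one_E\nabla_\theta f_\theta]\big\|^2\le\Lambda\,P_n(E).
\]
\end{theorem}

\begin{corollary}\label{cor:path}
If the inputs lie on $\Sph^{d-1}$, then for every $E\supseteq\sfO$,
\[
P_n(E)^2+\frac{2r^2}{\varepsilon}\,V\le\Lambda\,P_n(E).
\]
\end{corollary}

Both statements are deterministic and are proved in Appendix~\ref{app:local}. The coefficient of $V$ does not depend on $E$, so we may shrink the right-hand side by taking $E=\sfO$.

\subsection{When the shell has small mass}

\begin{theorem}\label{thm:main}
Let $1\le m<d$, let the input marginal of $P$ be uniform on $\Sph^{d-1}$, and let $M\ge D$ be positive. With probability at least $1-\delta$, every $\theta\in\BEoS(\eta,\CD)$ with $|f_\theta|\le M$ on $\Sph^{d-1}$ satisfies
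\begin{equation}\label{eq:main}
\Gap(f_\theta,\CD)\;\lesssim_d\;
JM^2\Big(1+\frac1{\eta M}\Big)^{\frac{d-m}{2d}}
\Big(\frac{\log(6/\delta)}{n}\Big)^{\frac{d-m}{4d}}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The normalization $M\ge D$ is that of \citet[Theorem~D.1]{liang2026sparse}. To obtain \eqref{eq:source}, observe that the prefactor in \eqref{eq:main} is at most $J(M+1/\eta)^2$, and that
\[
\frac{d-m}{4d}>\frac{(d-m)(d+3)}{6d^2-2md+6d-6m}
\iff d^2-3d>m(d+3).
\]
The last inequality is exactly the hypothesis on $m$ in \eqref{eq:source}. Theorem~\ref{thm:main} thus has a strictly better exponent in every case covered by \eqref{eq:source}. For fixed $m$ and $d\to\infty$, the exponent tends to $1/4$ instead of $1/6$.

\section{Discussion}

The weighted path-norm inequality records the curvature of the loss in one direction, whereas the BEoS condition bounds it in all directions. Sparse connectivity confines the weakly constrained neurons to one small set of inputs, and this singles out a better direction. When $m=d$ the shell is the whole sphere and the gain disappears, in agreement with the flat interpolants of \citet{liang2026geometry}. We use a single shell, and we do not claim that the exponent in \eqref{eq:main} is optimal.

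\appendix

\section{Proof of Theorem~\ref{thm:local} and Corollary~\ref{cor:path}}\label{app:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $f=f_\theta$, and let $\omega$ be any direction in parameter space. The activation pattern on the sample is constant near $\theta$, so at each training input,
\[
\omega^\T\nabla_\theta^2f(x)\,\omega
=\frac2J\sum_{k,j}\one\{w_k^\T\pi_jx>b_k\}\,\omega_{v_k}\big(\omega_{w_k}^\T\pi_jx-\omega_{b_k}\big).
\]
In absolute value this is at most $(R+1)\sum_k2|\omega_{v_k}|\,\|(\omega_{w_k},\omega_{b_k})\|\le(R+1)\|\omega\|^2$. Since $P_n|f-y|\le\sqrt{2\loss}$, we get
\[
P_n(\omega^\T\nabla_\theta f)^2
=\omega^\T\nabla^2\loss\,\omega-P_n\big[(f-y)\,\omega^\T\nabla^2_\theta f\,\omega\big]
\le\Lambda\|\omega\|^2.
\]
In particular $\Lambda\ge0$. Now take $\omega=P_n[\one_E\nabla_\theta f]$. By Cauchy--Schwarz,
\[
\|\omega\|^4=\big(P_n[\one_E\,\omega^\T\nabla_\theta f]\big)^2\le P_n(E)\,\Lambda\|\omega\|^2.\qedhere
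\]
\end{proof}

For $w_k\ne0$, we write $u_k=w_k/\|w_k\|$ and $t_k=b_k/\|w_k\|$. Neurons with $w_k=0$ are constant and contribute nothing to $V$.

\begin{proof}[Proof of Corollary~\ref{cor:path}]
Let $\tau=1-\varepsilon$. For $z\le1$ and $t\le\tau$, we have $\phi(z-t)\ge\phi(z-\tau)$ and $\one\{z>t\}\ge\phi(z-\tau)/\varepsilon$. Also, for a unit vector $u$ the function $h_{u,\tau}$ vanishes outside $\sfO$, so $P_n[\one_Eh_{u,\tau}]=P_nh_{u,\tau}\ge r$. Hence, whenever $t_k\le\tau$, the vector $\omega=P_n[\one_E\nabla_\theta f_\theta]$ has
\[
\omega_{v_k}=\|w_k\|\,P_n[\one_Eh_{u_k,t_k}]\ge\|w_k\|\,r,
\qquad
|\omega_{b_k}|=\frac{|v_k|}{J}\sum_jP_n\big[\one_E\one\{u_k^\T\pi_jx>t_k\}\big]\ge\frac{|v_k|\,r}{\varepsilon}.
\]
Finally $\omega_\beta=P_n(E)$ and $\|\omega\|^2\ge\omega_\beta^2+2\sum_k|\omega_{v_k}\omega_{b_k}|$. Apply Theorem~\ref{thm:local}.
\end{proof}

\begin{remark}[The weighted path norm]
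Let $X$ be uniform on the $nJ$ training patches, and let
\[
g_{\CD,\CS}(u,t)=\Eb\,\phi(u^\T X-t)\cdot\big\|\Eb[(X,1)\one\{u^\T X>t\}]\big\|.
\]
For $E=\Rb^d$ we have $\omega_\beta=1$ and $\omega_{v_k}\|(\omega_{w_k},\omega_{b_k})\|=|v_k|\|w_k\|\,g_{\CD,\CS}(u_k,t_k)$. Theorem~\ref{thm:local} and AM--GM then give $\sum_k|v_k|\|w_k\|\,g_{\CD,\CS}(u_k,t_k)\le(\Lambda-1)/2$. This implies Theorem~4.1 of \citet{liang2026sparse}. It is not used below.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

From here on, $x$ is uniform on $\Sph^{d-1}$, $R=1$, and all functions are restricted to the sphere. Let
\[
\CH=\{h_{u,t}:\|u\|\le1,\ |t|\le1\},\qquad
\CF_C=\Big\{\sum_ka_kh_k:\ h_k\in\CH,\ \sum_k|a_k|\le C\Big\}.
\]
The functions in $\CH$ take values in $[0,2]$ and include the constants $0$ and $1$. Contraction, applied to each patch, gives
\begin{equation}\label{eq:rad}
\Rad(\CH)\le\frac1{nJ}\sum_j\Eb\Big[\Big\|\sum_i\xi_i\pi_jx_i\Big\|+\Big|\sum_i\xi_i\Big|\Big]\le\frac2{\sqrt n},
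\qquad
\Rad(\CF_C)\le\frac{4C}{\sqrt n}.
\end{equation}
For the second bound, $\Rad(\CF_C)=C\,\Rad(\CH\cup-\CH)\le2C\,\Rad(\CH)$, because $0\in\CH$.

\begin{lemma}\label{lem:shell}
There is a constant $\kappa=\kappa(d)\ge1$ with the following property. If $\kappa\zeta\le\varepsilon^d<1$ and $q=J\varepsilon^{(d-m)/2}$, then $\zeta\le q$, and with probability at least $1-2\delta/3$,
\[
P(\sfO)+P_n(\sfO)\lesssim_dq
\qquad\text{and}\qquad
r\gtrsim_d\varepsilon^{(d+1)/2}.
\]
\end{lemma}

\begin{proof}
If $\pi$ projects onto $l<d$ coordinates, then $1-\|\pi x\|^2$ has the Beta density proportional to $z^{(d-l)/2-1}(1-z)^{l/2-1}$. Integrating over $0<z<s(2-s)$ shows that $\Pb(\|\pi x\|>1-s)\asymp_ds^{(d-l)/2}$ for $0<s\le1$. Use this with $l=m$ and a union bound, and then with $l=1$ and rotation invariance. For every unit vector $u$,
\begin{equation}\label{eq:geometry}
P(\sfO)\lesssim_dq,\qquad
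Ph_{u,1-\varepsilon}=\int_0^\varepsilon\Pb(u^\T\pi_1x>1-s)\,\mathrm ds\gtrsim_d\varepsilon^{(d+1)/2}.
\end{equation}
Apply \eqref{eq:dev} to $\{\one_\sfO\}$ and to $\CH$. With probability at least $1-2\delta/3$, we have $P_n(\sfO)\le P(\sfO)+\zeta$ and $P_nh\ge Ph-6\zeta$ for all $h\in\CH$. Since $\zeta\le\varepsilon^{(d+1)/2}/\kappa\le q$, both claims follow once $\kappa$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $A=M+1/\eta$ and define $\varepsilon$ by
\[
\varepsilon^d=\kappa A\zeta/M .
\]
With $q=J\varepsilon^{(d-m)/2}$, the claim \eqref{eq:main} reads $\Gap\lesssim_dM^2q$. We always have $\Gap\le4M^2$, so we may assume $\varepsilon<1$. Work on the event of Lemma~\ref{lem:shell}, and let $\theta$ be any parameter as in the theorem.

\medskip\noindent\emph{Step 1: the path norm.}
Since $\sqrt{2\loss}\le2M$, we have $\Lambda\le2/\eta+4M\le4A$. Corollary~\ref{cor:path} with $E=\sfO$ gives
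\[
V\le\frac{2A\,\varepsilon\,P_n(\sfO)}{r^2}\lesssim_dA\,q\,\varepsilon^{-d}\le\frac{Mq}{\zeta}.
\]
As $\zeta\le q$, it follows that $M+3V\le C:=c\,Mq/\zeta$ for a constant $c=c(d)$. The number $C$ depends on neither the sample nor $\theta$.

\medskip\noindent\emph{Step 2: the network outside the shell.}
A neuron with $t_k>1-\varepsilon$ vanishes outside $\sfO$. If $t_k<-1$, then $h_{u_k,t_k}-h_{u_k,-1}$ is constant on the sphere. So outside $\sfO$, for some constant $\beta'$,
\[
f_\theta=\beta'+\sum_{k:\;w_k\ne0,\ t_k\le1-\varepsilon}v_k\|w_k\|\,h_{u_k,\max\{t_k,-1\}}.
\]
Evaluating at any point outside $\sfO$ gives $|\beta'|\le M+2V$. Hence $f_\theta$ agrees outside $\sfO$ with some $F\in\CF_{M+3V}\subseteq\CF_C$. (If $\sfO$ is the whole sphere, take $F=0$.)

\medskip\noindent\emph{Step 3: the gap.}
Let $\ell_F(x,y)=\min\{(F(x)-y)^2,4M^2\}$, which is $4M$-Lipschitz in $F(x)$. The functions $\ell_F$ and $(f_\theta-y)^2$ take values in $[0,4M^2]$ and agree outside $\sfO$. Apply \eqref{eq:dev} and contraction to the fixed class $\{\ell_F:F\in\CF_C\}$. Outside a further event of probability $\delta/3$, which does not depend on $\theta$,
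\begin{equation}\label{eq:gap}
\Gap(f_\theta,\CD)\le4M^2\big(P(\sfO)+P_n(\sfO)\big)+8M\,\Rad(\CF_C)+4M^2\zeta .
\end{equation}
By \eqref{eq:rad}, $\Rad(\CF_C)\le4C\zeta=4cMq$. Each of the three terms is therefore $\lesssim_dM^2q$.
\end{proof}

\begin{remark}[No weight sharing]
The proof also covers the model $\beta+\sum_{k,j}v_{k,j}\phi(w_{k,j}^\T\pi_jx-b_{k,j})$ of \citet[Appendix~F]{liang2026sparse}. Replace $h_{u,t}$ by the single-patch neurons $\phi(u^\T\pi_jx-t)$, and minimize over $j$ as well in the definition of $r$. There are at most $d^m$ distinct projections, so the bounds in \eqref{eq:rad} grow by at most this factor, which is absorbed into the constants.
\end{remark}

\section{Recovering the Detailed Version}\label{app:detailed}

The proof of \eqref{eq:source} is complete. This appendix derives the explicit trade-off of \citet[Theorem~D.1]{liang2026sparse}, from which their Corollary~D.2 follows by choosing $\varepsilon$. Their condition on $\varepsilon$ implies the one below. We use piecewise affine approximation at a single scale; see \citet{siegel2024} for related uses of piecewise polynomial approximation.

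\begin{theorem}\label{thm:detailed}
In the setting of Theorem~\ref{thm:main}, let $d\ge3$, $\eta<2$ and $A_0=1/\eta-1/2+4M$. Fix $\varepsilon\in(0,1)$ with $\varepsilon^d\gtrsim_d\zeta$. With probability at least $1-\delta$, every $\theta$ as in that theorem satisfies
\[
\Gap(f_\theta,\CD)\lesssim_dJM^2\varepsilon^{\frac{d-m}2}
+(A_0\varepsilon^{-d})^{\frac d{d+3}}M^{\frac{d+6}{d+3}}\,\frac{\log(2n)}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
After enlarging $\varepsilon$ by a constant factor we may assume $\varepsilon^d\ge\kappa\zeta$. If this makes $\varepsilon\ge1$, the claim is trivial. On the event of Lemma~\ref{lem:shell}, Corollary~\ref{cor:path} with $E=\Sph^{d-1}$ gives $2r^2V/\varepsilon\le\Lambda-1\le2A_0$. Since $A_0\ge4M$, we get $M+3V\le C:=c\,A_0\varepsilon^{-d}$ with $c=c(d)\ge1$. Steps 2 and 3 above then give \eqref{eq:gap} with $\CF_C$ replaced by
\[
\CG=\{\one_{\sfO^c}F:\ F\in\CF_C,\ |F|\le M\text{ outside }\sfO\}.
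\]
Put $\sigma=(M/C)^{2/(d+3)}\le1$. It suffices to prove
\begin{equation}\label{eq:refined}
\Rad(\CG)\lesssim_dM\sigma^{-d/2}\,\frac{\log(2n)}{\sqrt n}.
\end{equation}
Because $\Rad(\CG)\le M$, we may assume $\sigma\ge1/n$.

Identify each function with its vector of values on the sample. Tile $\Rb^d$ by cubes of side $\sigma$. Let $\Pi$ be the orthogonal projection of $\Rb^n$ onto the space of vectors $\one_{\sfO^c}p$ with $p$ affine on each cube. Its rank is $\lesssim_d\sigma^{-d}$. On the sphere, each $F\in\CF_C$ is an affine function plus a combination of ridges $\phi(a^\T x-t)$, with $(a,t)\in\Sph^{d-1}\times[-1,1]$ and coefficients of $\ell^1$ norm at most $C$. Writing $e_{a,t}=\one_{\sfO^c}\phi(a^\T x-t)$, we obtain for all $G\in\CG$ that
\begin{equation}\label{eq:split}
\langle\xi,G\rangle\le M\sqrt n\,\|\Pi\xi\|+C\sup_{a,t}|\langle\xi,(I-\Pi)e_{a,t}\rangle|.
\end{equation}
Since $\Eb_\xi\|\Pi\xi\|^2=\operatorname{rank}\Pi$, the first term has mean $\lesssim_dM\sigma^{-d/2}\sqrt n$.

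For the second term, restrict $(a,t)$ to a fixed $n^{-2}$-net $\CN$ with $\log(2|\CN|)\lesssim_d\log(2n)$. This changes the supremum by at most $2/n$. A ridge is affine on every cube that misses its hyperplane, and $|a^\T x-t|\le\sigma\sqrt d$ on the other cubes. Therefore
\[
\|(I-\Pi)e_{a,t}\|^2\le d\sigma^2N_{a,t},
\qquad N_{a,t}:=\#\{i:|a^\T x_i-t|\le\sigma\sqrt d\}.
\]
For $d\ge3$ the density of $a^\T x$ is bounded, so $N_{a,t}$ is binomial with mean $\lesssim_dn\sigma$. Thus
\[
\Eb\max_{\CN}N_{a,t}\le\log\sum_{\CN}\Eb\exp(N_{a,t})\le\log|\CN|+2\max_\CN\Eb N_{a,t}\lesssim_dn\sigma\log(2n).
\]
Massart's lemma \citep[Theorem~3.7]{mohri2018} states that $\Eb\max_{z\in Z}|\langle\xi,z\rangle|\le\sqrt{2\log(2|Z|)}\max_{z\in Z}\|z\|$ for finite $Z\subset\Rb^n$. Together with Jensen's inequality and $1/n\le\sigma^{3/2}\sqrt n$, it shows that the second term of \eqref{eq:split} has mean $\lesssim_dC\sigma^{3/2}\sqrt n\log(2n)$. Finally $C\sigma^{3/2}=M\sigma^{-d/2}$, and dividing by $n$ proves \eqref{eq:refined}.
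\end{proof}

\end{document}
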